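\documentclass[pre,aps,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,bm}

\begin{document}

\title{A short derivation of the large-deviation phase diagram for absolute spectral moments of Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine rigorously, to leading exponential order as $N\to\infty$, the probability density of $A=N^{-1}\sum_i|x_i|^m$, where $x_1,\dots,x_N$ are the rescaled eigenvalues of the Gaussian $\beta$-ensemble and $\beta,m,A>0$ are fixed. This establishes the three regions of the phase diagram predicted by Valov, Meerson and Sasorov: a gapless spectrum, a spectrum split in two (for $m<2$), and evaporation of one eigenvalue (for $m>2$). A single formula gives the rate function in the first two regions, and a convexity inequality controls the third. We confirm that evaporation is a second-order transition and that the splitting is of infinite order at $m=1$. For the other $0<m<2$ the predicted order $1+1/|m-1|$ of the splitting transition is incorrect: we prove that the order is $p=1+(m+1)/|m-1|$.
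\end{abstract}
\maketitle
\tableofcontents

\section{Introduction and formalism}
\label{intro}

The eigenvalues of a random matrix repel each other. An atypical value of a sum over the spectrum can therefore be produced by moving all of them together, or by pulling one of them far away, and the cheaper option determines the probability. We study this competition in the Gaussian $\beta$-ensemble \cite{Forrester}. Its eigenvalues, divided by $\sqrt N$, have a joint density proportional to $e^{-\beta E(\bm x)}$, where
\begin{equation}\label{E}
E(\bm x)=\frac N2\sum_{i=1}^N x_i^2-\sum_{i<j}\ln|x_i-x_j| .
\end{equation}
We denote by $\mathcal P(A)$ the probability density of $A_N=N^{-1}\sum_i|x_i|^m$, and by $\hat\rho_N=N^{-1}\sum_i\delta_{x_i}$ the empirical measure.

Valov, Meerson and Sasorov \cite{VMS} analyzed $\mathcal P(A)$ by the saddle-point method and by simulations, and proposed a phase diagram with three regions. They computed the phase boundaries, the gapless rate function and the cost of evaporation. In the gapped region they obtained the optimal density for $m=1$ in terms of elliptic integrals, and they inferred the order of the splitting transition from an argument that they describe as non-rigorous. Earlier, Akemann and Vernizzi \cite{AV} had found one- and two-interval densities for a quadratic potential with an added term $|x|^m$, $m>1$, leaving the order of the transition undecided. Le Doussal and Schehr \cite{LS} extended the gapless solution to Riesz gases. The closest rigorous result is that of Augeri \cite{Augeri}. Her large deviation principle for integer moments of $\beta$-ensembles with convex potentials includes the evaporation rate for even $m\ge4$.

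Here we prove the whole phase diagram. One prediction of Ref.~\cite{VMS}, the order $1+1/|m-1|$ for $m\neq1$, is false, and we prove a corrected statement in its place. The argument is short for three reasons. In the variable $x^2$ both collective phases occupy one interval and can be solved together. One expansion of one function then covers $m<1$, $m=1$ and $m>1$. Finally, evaporation follows from the convexity of $E$, without the estimates on numbers of outliers and ratios of partition functions used in Ref.~\cite{Augeri}.

To state the results we put $a=m/2$ and, for $0\le z\le1$,
\begin{equation}\label{f}
f(z)=\frac1\pi\int_0^\pi\left(1+\sqrt{1-z}\,\cos\theta\right)^a d\theta
={}_2F_1\!\left(-\tfrac a2,\tfrac{1-a}2;1;1-z\right),\qquad
\gamma\equiv\gamma_m=f(0)=\frac{2^a\,\Gamma(a+\frac12)}{\sqrt\pi\,\Gamma(a+1)} .
\end{equation}
The hypergeometric form comes from integrating the binomial series. It gives
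\begin{equation}\label{fprime}
f'(z)=\frac{a(1-a)}4\,{}_2F_1\!\left(1-\tfrac a2,\tfrac{3-a}2;2;1-z\right),
\end{equation}
which is positive for $m<2$. The solution is parametrized by pairs $(c,z)$ lying on two branches:
\begin{align}
&\text{gapless:}&& z=0,\qquad 0<c\le c_{\rm cr},\label{gapless}\\
&\text{gapped ($m<2$ only):}&& 0<z<1,\qquad c=1+\frac{a f(z)}{2(1-z)f'(z)} .\label{gapped}
\end{align}
Here $c_{\rm cr}=1$ for $m\le1$ and for $m>2$, and $c_{\rm cr}=m/(2-m)$ for $1<m<2$. For $m=2$ all $c>0$ are allowed. On both branches we set $r=c\sqrt{1-z}$, $b=c-r$, $B=c+r$ and
\begin{align}
A&=\frac{c^af(z)}{2(a+1)}\left[(1-a)c+1+a-\frac{(1-a)c^2z}{c-1}\right],\label{A}\\
\Psi&=\frac{4c-3-r^2}{8}+\frac{r^2-2c+1}{4m}-\frac14\ln r .\label{Psi}
\end{align}
The last term in Eq.~(\ref{A}) is absent when $z=0$. Let $A_1(c)$ be the value of $A$ at $z=0$, and let $\Psi_1(A)$ be the function defined parametrically by Eqs.~(\ref{A}) and (\ref{Psi}) at $z=0$. We write $\bar A=A_1(1)=\gamma/(a+1)$ and $A_{\rm cr}=A_1(c_{\rm cr})$. The sign $\simeq$ means that the ratio of the two sides tends to one.

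\medskip\noindent
\textbf{Theorem.} Fix $\beta>0$ and $m>0$.

(i) \emph{Collective regime.} Along the branches, $A$ takes each value in $(0,\infty)$ exactly once if $m\le2$, and each value in $(0,\bar A]$ exactly once if $m>2$. The gapped branch corresponds to $A>A_{\rm cr}$. For every such fixed $A$,
\begin{equation}\label{collective}
\mathcal P(A)=\exp\left[-\beta N^2\Psi(A)+o(N^2)\right].
\end{equation}
Conditioned on $A_N=A$, the measure $\hat\rho_N$ converges weakly, in probability, to the density (\ref{rho}) below. Its support $\{b\le x^2\le B\}$ is one interval on the gapless branch and two intervals on the gapped branch.

(ii) \emph{Splitting.} Let $m<2$. Then $\Psi_1$ is analytic on $(0,\infty)$ and equals $\Psi$ for $A\le A_{\rm cr}$. As $\delta=A-A_{\rm cr}\downarrow0$,
\begin{equation}\label{order}
\Psi(A)-\Psi_1(A)\simeq
\begin{cases}
K_m\,\delta^{\,p},\qquad p=1+\dfrac{m+1}{|m-1|}, & m\ne1,\\[3mm]
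\pi^2e^{-4}\,\delta^2\exp\left(-\dfrac{4\sqrt2}{\pi\delta}\right), & m=1,
\end{cases}
\end{equation}
with $K_m>0$ given by Eq.~(\ref{K}). For $m=1$ all derivatives of $\Psi$ are continuous at $A_{\rm cr}$.

(iii) \emph{Evaporation.} Let $m>2$ and fix $A>\bar A$. Then
\begin{equation}\label{single}
-\ln\mathcal P(A)\simeq\frac\beta2\,N^{1+2/m}(A-\bar A)^{2/m}.
\end{equation}
Conditioned on $A_N=A$, we have $N^{-1}\max_i|x_i|^m\to A-\bar A$, and $\hat\rho_N$ tends to the semicircle $\rho_W(x)=\pi^{-1}\sqrt{2-x^2}$, both in probability. On the scale $\beta N^2$ the rate function is continuously differentiable at $\bar A$, and its second derivative jumps there from $2/(m\gamma^2)$ to $0$.
\medskip

Besides the connection formulas for ${}_2F_1$, we use two textbook results.

(a) Let $V$ be continuous, with $V(x)/\ln|x|\to\infty$ as $|x|\to\infty$. The functional
\[
\mathcal E_V[\rho]=\int V\,d\rho-\frac12\iint\ln|x-x'|\,d\rho(x)\,d\rho(x')
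\]
has a unique minimizer among probability measures. A compactly supported probability measure $\rho$ of finite energy is this minimizer if $V(x)-\int\ln|x-x'|\,d\rho(x')$ is constant on the support and no smaller elsewhere \cite[Theorems I.1.3 and I.3.3]{ST}. If $x_i^2/2$ is replaced by $V(x_i)$ in Eq.~(\ref{E}), the logarithm of the partition function is $-\beta N^2\min\mathcal E_V+o(N^2)$. In that gas, $\hat\rho_N$ lies outside a given weak neighborhood of the minimizer with probability exponentially small in $N^2$ \cite{BG}, \cite[Sec.~2.6.1]{AGZ}. We write $\mathcal E$ for $\mathcal E_V$ with $V=x^2/2$.

(b) On the set $x_1<\dots<x_N$ the energy $E$ is minimal at the point $\bm x^*$ formed by the zeros of the $N$th Hermite polynomial divided by $\sqrt N$. One has $|x_i^*|\le2$ \cite[Chap.~VI]{Szego}, and the empirical measure of $\bm x^*$ tends to $\rho_W$ \cite{Gawronski}.

We also need to pass from probabilities to densities, and homogeneity does this for us. Let $\mathcal C$ be a cone, that is, a Borel set invariant under dilations, and let $\mathcal P_{\mathcal C}(A)$ be the contribution of $\mathcal C$ to $\mathcal P(A)$. Then $\mathcal P_{\mathcal C}(A)/\mathcal P(A)$ is the probability of $\mathcal C$ given $A_N=A$. In the polar coordinates $\bm x=A^{1/m}\bm\omega$, $A_N(\bm\omega)=1$,
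\[
\mathcal P_{\mathcal C}(A)=A^{n}\int_{\mathcal C}e^{-\beta NA^{2/m}\|\bm\omega\|^2/2}\,d\mu(\bm\omega),\qquad n=\frac{N+\beta N(N-1)/2}{m}-1,
\]
where $\|\cdot\|$ is the Euclidean norm and the positive measure $\mu$ does not depend on $A$. Thus $A^{-n}\mathcal P_{\mathcal C}(A)$ is nonincreasing. Since $0<n=O(N^2)$ for large $N$, integration to the right and to the left of $A$ gives
\begin{align}
\mathcal P(A)&\ge\epsilon^{-1}e^{-n\epsilon/A}\;\mathbb P(A\le A_N\le A+\epsilon)\qquad\text{for all }\epsilon>0,\label{low}\\
\mathcal P_{\mathcal C}(A)&\le CN^2\;\mathbb P(\bm x\in\mathcal C,\ A-N^{-2}\le A_N\le A).\label{up}
\end{align}
Here and below $C$ denotes constants independent of $N$.

Parts (i) and (ii) are proved in Sec.~\ref{secC}, and part (iii) in Sec.~\ref{secS}. Section~\ref{secD} compares the results with Ref.~\cite{VMS}.

\section{Collective scaling}
\label{secC}

\subsection{Optimal density, with or without a gap}

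We write down the optimal density and check that it satisfies the conditions in (a). The formula for the resolvent is of a classical type \cite{Tricomi}. The substitution $y=x^2$ and the two monotonicity conditions used below are standard in potential theory \cite[Sec.~IV.1]{ST}.

Take $(c,z)$ on either branch and define
\begin{equation}\label{Lambda}
\Lambda=\frac{c-1}{m\,c^af(z)},\qquad W(y)=y-2\Lambda y^a,\qquad \phi(y)=yW'(y)=y-m\Lambda y^a .
\end{equation}
The effective potential $V(x)=W(x^2)/2=x^2/2-\Lambda|x|^m$ obeys the growth condition in (a), because $\Lambda\le0$ for $m>2$, and $V=x^2/(2c)$ for $m=2$.

Let $\langle\dots\rangle$ denote the average over $t=c+r\cos\theta\in[b,B]$, with $\theta$ uniform on $[0,\pi]$. Then $\langle t^a\rangle=c^af(z)$, so
\begin{equation}\label{norm}
m\Lambda\langle t^a\rangle=c-1,\qquad \langle\phi\rangle=1 .
\end{equation}
Differentiating $\langle t^a\rangle$ in $z$ at fixed $c$ gives $2(1-z)c^af'(z)=a\langle ct^{a-1}-t^a\rangle$. By Eq.~(\ref{gapped}), the left-hand side equals $a/(m\Lambda)$ on the gapped branch. Together with Eq.~(\ref{norm}), this yields
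\begin{equation}\label{soft}
m\Lambda\langle t^{a-1}\rangle=1,\qquad\langle W'\rangle=0\qquad\text{on the gapped branch.}
\end{equation}
Next, the $\theta$-derivative of $t^s\sin\theta$ has zero average, whence
\begin{equation}\label{rec}
(s+1)\langle t^{s+1}\rangle=(2s+1)c\,\langle t^s\rangle-s\,c^2z\,\langle t^{s-1}\rangle .
\end{equation}
For $z=0$ this holds for $s>-1/2$, with the last term absent.

Now introduce the function
\begin{equation}\label{h}
h(y)=\left\langle\frac{\phi(y)-\phi(t)}{y-t}\right\rangle ,
\end{equation}
which is analytic off $(-\infty,0]$. We claim that $h(y)>0$ for all $y>0$. If $\Lambda\le0$ or $m=2$, this holds because $\phi$ is strictly increasing. In the remaining cases $\Lambda>0$ and $a<1$, so $W'$ is strictly increasing. Since
\[
h(y)=y\left\langle\frac{W'(y)-W'(t)}{y-t}\right\rangle+\langle W'\rangle ,
\]
it is enough that $\langle W'\rangle\ge0$. On the gapped branch this is Eq.~(\ref{soft}). On the gapless branch we must have $1<m<2$, and Eqs.~(\ref{norm}) and (\ref{rec}) with $s=a-1$ give $\langle W'\rangle=[a-(1-a)c]/[(2a-1)c]$. This is nonnegative exactly when $c\le c_{\rm cr}$, which proves the claim.

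Let $R(y)=\sqrt{(y-b)(y-B)}$, with the cut $[b,B]$ and $R(y)\simeq y$ at infinity. Using $\langle(y-t)^{-1}\rangle=1/R(y)$, we have two expressions for one function:
\begin{equation}\label{G}
G(y)\equiv\frac{R(y)}y\left\langle\frac{\phi(t)}{y-t}\right\rangle=W'(y)-\frac{R(y)h(y)}y .
\end{equation}
The first shows that $G$ is analytic off $[b,B]$, since for $b>0$ the pole at $y=0$ is removed by Eq.~(\ref{soft}). With $\langle\phi\rangle=1$, it also shows that
\begin{equation}\label{Ginf}
G(y)=\frac1y+\frac{\langle t\phi\rangle-c}{y^2}+O(y^{-3}),\qquad y\to\infty .
\end{equation}
The second shows that $G$ is bounded near the cut, except near $y=0$ when $b=0$. There $G=O(|y|^{\epsilon-1})$ with $2\epsilon=\min(a,1)$.\footnote{By homogeneity, $|y^a-t^a|\le C|y-t|(|y|+t)^{a-1}$. For $|y|\le1$ the quotient in Eq.~(\ref{h}) is therefore bounded by $C(|y|+t)^{2\epsilon-1}\le C(|y|t)^{\epsilon-1/2}$. As $\langle t^{\epsilon-1/2}\rangle$ is finite, $h=O(|y|^{\epsilon-1/2})$.}
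Cauchy's formula, with the jump read off from the second expression, now gives
\begin{equation}\label{nu}
G(y)=\int_b^B\frac{\nu(t)\,dt}{y-t},\qquad \nu(y)=\frac{\sqrt{(B-y)(y-b)}}{\pi y}\,h(y).
\end{equation}
By $h>0$ and Eq.~(\ref{Ginf}), $\nu$ is a probability density.

The function $U(y)=W(y)-\int\ln|y-t|\,\nu(t)\,dt$ is continuous on $[0,\infty)$, and $U'=W'-\operatorname{Re}G$ away from $0$, $b$ and $B$. By Eq.~(\ref{G}), $U'$ vanishes on $(b,B)$. Elsewhere it equals $Rh/y$, which is negative on $(0,b)$ and positive on $(B,\infty)$. Hence $U$ equals a constant $\ell$ on $[b,B]$, and $U\ge\ell$ everywhere. Returning to $x$, we put
\begin{equation}\label{rho}
\rho(x)=|x|\,\nu(x^2)=\frac{\sqrt{(B-x^2)(x^2-b)}}{\pi|x|}\,h(x^2),\qquad b<x^2<B .
\end{equation}
Since $\rho$ is even, $V(x)-\int\ln|x-x'|\,\rho(x')\,dx'=U(x^2)/2$. By (a), $\rho$ is the unique minimizer of $\mathcal E_V=\mathcal E-\Lambda\int|x|^m\rho\,dx$.

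\subsection{Closed form of the rate function}

Let $I_q=\int|x|^q\rho\,dx$. Equations~(\ref{Ginf}) and (\ref{nu}) give $I_2=\langle t^2\rangle-m\Lambda\langle t^{a+1}\rangle-c$. From Eqs.~(\ref{norm})--(\ref{rec}),
\[
\langle t^2\rangle=\frac{c^2(3-z)}2,\qquad m\Lambda\langle t^{a+1}\rangle=\frac{(2a+1)c(c-1)-ac^2z}{a+1},\qquad\text{so}\qquad I_2=\frac{2ac+(1-a)r^2}{2(a+1)} .
\]
Stationarity of $\mathcal E_V$ under dilations of $\rho$ is the virial identity $m\Lambda I_m=I_2-1/2$, that is,
\begin{equation}\label{virial}
2(a+1)\,m\Lambda I_m=Q(c)-(1-a)c^2z,\qquad Q(c)=(c-1)\left[(1-a)c+1+a\right].
\end{equation}
For $\Lambda\ne0$ this says that $I_m$ is the quantity $A$ of Eq.~(\ref{A}). The case $\Lambda=0$ is $(c,z)=(1,0)$, where $\rho=\rho_W$ and a beta integral gives $I_m=\bar A$.

To find the energy we average the identity $U=\ell$ in two ways. Since $\langle\ln|t-y|\rangle=\ln(r/2)$ for $y\in[b,B]$, the average $\langle\dots\rangle$ gives $\ell=c-(c-1)/a-\ln(r/2)$. The average against $\nu$ gives $\iint\ln|y-t|\,\nu(y)\nu(t)\,dy\,dt=I_2-2\Lambda A-\ell$, and $\mathcal E[\rho]$ is $I_2/2$ minus a quarter of this double integral. Therefore
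\[
4\mathcal E[\rho]=I_2+2\Lambda A+\ell=2c-\frac{r^2}2+\frac{r^2-2c+1}{m}-\ln\frac r2 .
\]
Subtracting the value at $c=r=1$, we see that $\mathcal E[\rho]-\mathcal E[\rho_W]$ is the quantity $\Psi$ of Eq.~(\ref{Psi}).

\subsection{Phase boundary and large-$A$ asymptotics}

Let $\Lambda_1(c)$ be the value of $\Lambda$ at $z=0$. Direct differentiation gives
\begin{equation}\label{derivs}
A_1'(c)=\frac\gamma4\,c^{a-1}Q'(c),\qquad \Lambda_1'(c)=\frac{Q'(c)}{2m\gamma\,c^{a+1}},\qquad Q'(c)=2\left[(1-a)c+a\right].
\end{equation}
We have $Q'>0$ for all $c>0$ if $m\le2$, and for $c\le1$ if $m>2$. The gapless branch thus covers $0<A\le A_{\rm cr}$ once (all $A>0$ if $m=2$). It also follows that $\Psi_1$ is analytic on $(0,\infty)$ for $m\le2$.

Now let $m<2$, and put
\begin{equation}\label{L}
\eta=\frac{m-1}2\in\left(-\tfrac12,\tfrac12\right),\qquad \kappa=\frac{\gamma_{2-m}}{\gamma_m},\qquad
L(z)=\begin{cases}(1-\kappa z^\eta)/\eta,& m\ne1,\\ \ln(64/z)-4,& m=1.\end{cases}
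\end{equation}
By the connection formula \cite[Eq.~15.3.6]{AS} and the duplication formula for $\Gamma$, the hypergeometric function in Eq.~(\ref{fprime}) equals $[\gamma_m g_1(z)-\gamma_{2-m}z^\eta g_2(z)]/\eta$ for $m\ne1$, where $g_{1,2}$ are analytic at $0$ and equal to $1$ there. For $m=1$ it equals $\gamma L+z[g_3(z)+g_4(z)\ln z]$ with analytic $g_{3,4}$ \cite[Eq.~15.3.10]{AS}. For small $z$ the function $L$ is positive, $1+z^\eta=O(L)$, and $zL\to0$. Hence, for every $0<m<2$, as $z\to0$,
\begin{equation}\label{fexp}
f'(z)=\frac{a(1-a)\gamma}4\,L\,[1+O(z)],\qquad
f(z)-\gamma=\frac{a(1-a)\gamma}4\left[zL+\frac{\kappa z^{1+\eta}}{1+\eta}\right]+O(z^2L),
\end{equation}
the second formula being the integral of the first. In particular $f-\gamma=O(zL)$, and Eqs.~(\ref{gapped}), (\ref{A}) and (\ref{Lambda}) give
\begin{equation}\label{cexp}
c=1+\frac2{(1-a)L}+O(z),\qquad A=A_1(c)+O(zL),\qquad \Lambda=O(1/L).
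\end{equation}
As $L\to\infty$ for $m\le1$ and $L\to1/\eta$ for $m>1$, we obtain $c\to c_{\rm cr}$, $A\to A_{\rm cr}$ and $\Lambda\to\Lambda_1(c_{\rm cr})$. The two branches therefore join continuously.

At the other end, $z\to1$, we have $f\to1$ and $f'\to a(1-a)/4$. Then $c\to\infty$ and $(1-a)r^2\simeq2c$. The bounds $b^a\le A\le B^a$ give $A\simeq c^a\to\infty$, and Eq.~(\ref{Psi}) gives $\Psi\simeq c/2\simeq A^{2/m}/2$, the tail found in Ref.~\cite{VMS}.

Each density (\ref{rho}) is the unique minimizer of $\mathcal E$ among measures with its value of $A$, and its support determines $(c,z)$. Hence $A$ is a one-to-one continuous function of $z$. Given its limits, it increases from $A_{\rm cr}$ to $\infty$. This proves the first two assertions of part (i) and shows that $\Lambda$ is a continuous function of $A$.

The minimizing property also reads
\begin{equation}\label{support}
\Psi(A')>\Psi(A)+\Lambda(A)\,(A'-A)\qquad\text{for }A'\ne A .
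\end{equation}
Combining this with the same inequality for $A$ and $A'$ interchanged, we find that $\Lambda(A)$ is strictly increasing, and that
\begin{equation}\label{legendre}
\Psi'(A)=\Lambda,\qquad \Phi'(\Lambda)=A,\qquad\text{where }\Phi(\Lambda)=\Lambda A-\Psi(A).
\end{equation}
On the gapless branch Eq.~(\ref{derivs}) then yields
\begin{equation}\label{second}
\Psi_1'\big(A_1(c)\big)=\Lambda_1(c),\qquad \Psi_1''\big(A_1(c)\big)=\frac2{m\gamma^2c^m}.
\end{equation}
For $m<2$ these identities extend to all $c>0$ by analyticity.

\subsection{From the energy to the probability density}

This step is the usual exponential change of measure. Let $\mathbb P_\Lambda$ be the law of the gas in the potential $V=x^2/2-\Lambda|x|^m$, with $\Lambda=\Lambda(A)$. By (a),
\begin{equation}\label{tilt}
d\mathbb P=\exp\left\{-\beta N^2\left[\Lambda A_N-\Phi(\Lambda)+o(1)\right]\right\}d\mathbb P_\Lambda ,
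\end{equation}
where the $o(1)$ is not random. Equation~(\ref{up}) becomes
\begin{equation}\label{up2}
\mathcal P_{\mathcal C}(A)\le e^{-\beta N^2\Psi(A)+o(N^2)}\;\mathbb P_\Lambda(\bm x\in\mathcal C,\ A-N^{-2}\le A_N\le A).
\end{equation}
With $\mathcal C=\mathbb R^N$ this is the upper bound in Eq.~(\ref{collective}).

Suppose that $A$ is interior to its range. For fixed $\epsilon>0$ and small $s>0$, Markov's inequality and $\Phi'=A$ give
\[
\mathbb P_\Lambda\big(\pm(A_N-A)\ge\epsilon\big)\le\exp\left\{\beta N^2\left[\Phi(\Lambda\pm s)-\Phi(\Lambda)\mp sA-s\epsilon+o(1)\right]\right\}\to0 .
\]
By Eq.~(\ref{tilt}), $\mathbb P(|A_N-A|\le\epsilon)\ge\exp\{-\beta N^2[\Psi(A)+|\Lambda|\epsilon+o(1)]\}$. We apply this with $A+\epsilon$ in place of $A$, use Eq.~(\ref{low}) on $[A,A+2\epsilon]$, and let $\epsilon\to0$ after $N\to\infty$. The result is the lower bound in Eq.~(\ref{collective}). At the endpoint $A=\bar A$ for $m>2$, where $\Psi=0$, we use Eq.~(\ref{low}) with $\mathbb P(\bar A\le A_N\le\bar A+\epsilon)=e^{-o(N^2)}$. That estimate follows from Eq.~(\ref{pull}), which is proved independently below.

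Finally, let $\mathcal C$ be the cone over the configurations with $A_N=A$ whose empirical measure is at L\'evy distance at least $\epsilon$ from $\rho$. The configurations counted in Eq.~(\ref{up2}) are dilations of these by a factor $1-O(N^{-2})$, so for large $N$ they stay at distance at least $\epsilon/2$. By (a), their $\mathbb P_\Lambda$-probability is exponentially small in $N^2$. Thus $\mathcal P_{\mathcal C}(A)/\mathcal P(A)\to0$, which completes the proof of part (i).

\subsection{Order of the splitting transition}

\subsubsection{General $m<2$}

We compare the gapped solution at small $z$ with the continued gapless solution that has the same $\Lambda$. Define $c_1$, close to $c_{\rm cr}$, by $\Lambda_1(c_1)=\Lambda$. Then
\[
\Lambda_1(c)-\Lambda_1(c_1)=\Lambda\,(f-\gamma)/\gamma=O(z),
\]
so $c_1=c+O(z)$. By Eq.~(\ref{derivs}) and Cauchy's mean value theorem, $Q(c)-Q(c_1)=2m\Lambda\,\xi^{a+1}(f-\gamma)$ for some $\xi=c+O(z)$. We subtract Eq.~(\ref{virial}) from the identity $2(a+1)m\Lambda A_1(c_1)=Q(c_1)$ and multiply by $1/(2m\Lambda)=c^a(1-z)f'/a$. Inserting Eq.~(\ref{fexp}), we get
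\begin{align*}
(a+1)\left[A_1(c_1)-A\right]&=\frac{1-a}a\,c^{a+2}z(1-z)f'-\xi^{a+1}(f-\gamma)\\
&=\frac{a(1-a)\gamma}4\,c^{a+1}z\left[\frac{1-a}a\,cL-L-\frac{\kappa z^\eta}{1+\eta}\right]+O(z^2L).
\end{align*}
By Eq.~(\ref{cexp}), the first two terms in the bracket add up to
\[
\frac{2(1-\eta L)}a+O(zL)=\frac{2\kappa z^\eta}a+O(zL).
\]
This includes $m=1$, where $\eta=0$ and $\kappa=1$. Since $zL=o(z^\eta)$ and $1+\eta=(m+1)/2$, we arrive at
\begin{equation}\label{dA}
A_1(c_1)-A\simeq\frac{(1-a)\,\gamma\,\kappa\,c_{\rm cr}^{a+1}}{2(m+1)}\;z^{(m+1)/2}.
\end{equation}
Now $\Psi'(A)=\Lambda=\Psi_1'\big(A_1(c_1)\big)$. Multiplication by the second derivative (\ref{second}) therefore gives, for all $0<m<2$,
\begin{equation}\label{key}
\Psi'(A)-\Psi_1'(A)\simeq\frac{(1-a)\,\kappa\,c_{\rm cr}^{1-a}}{m(m+1)\gamma}\;z^{(m+1)/2}.
\end{equation}
It remains to express $z$ through $\delta=A-A_{\rm cr}$ and integrate from $\delta=0$, where $\Psi=\Psi_1$.

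\subsubsection{$m\ne1$}

Equations~(\ref{L}) and (\ref{cexp}) give $c-c_{\rm cr}\simeq|m-1|(1-a)^{-1}(\kappa z^\eta)^{\operatorname{sgn}\eta}$. This is of order $z^{|\eta|}$, which dominates $zL$ because $|\eta|<1/2$. Thus
\[
\delta\simeq\delta_0\,\kappa^{\operatorname{sgn}\eta}\,z^{|m-1|/2},\qquad
\delta_0=\frac{|m-1|}{1-a}\,A_1'(c_{\rm cr})=
\begin{cases}\gamma\,(1-m)/(2-m),&0<m<1,\\ \gamma\,(m-1)\,c_{\rm cr}^{a},&1<m<2.\end{cases}
\]
The right-hand side of Eq.~(\ref{key}) is then asymptotically proportional to $\delta^{(m+1)/|m-1|}$. Integration proves the first line of Eq.~(\ref{order}), with
\begin{equation}\label{K}
K_m=\frac{(m-1)^2}{4m(m+1)}\;\kappa^{2/(1-m)}\,\delta_0^{-p}.
\end{equation}

\subsubsection{$m=1$}

Here $\gamma=2\sqrt2/\pi$ and $A_1(c)=\gamma\sqrt c\,(c+3)/6$. We use the parameter $s=1/L$, so that $z=64\,e^{-4-1/s}$. Call a function of $s\ge0$ flat if it is smooth and vanishes at $s=0$ with all its derivatives. The logarithmic connection formula quoted after Eq.~(\ref{L}) shows that $sf'-\gamma/16$ and $f-\gamma$ are flat. Hence so are $c-1-4s$ and $z/(c-1)$. By Eqs.~(\ref{A}) and (\ref{Psi}), $A$ and $\Psi$ differ by flat functions from their values at $(c,z)=(1+4s,0)$.

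Since $A_1'(1)=\gamma/2$ and $A_1''(1)=0$, we have $\delta=2\gamma s+O(s^3)$, and $s$ is a smooth function of $\delta$. It follows that $\Psi-\Psi_1$ is a flat function of $\delta$, so every derivative of $\Psi$ is continuous at the transition. Moreover, $1/s=2\gamma/\delta+O(\delta)$, and Eq.~(\ref{key}) becomes
\[
\Psi'(A)-\Psi_1'(A)\simeq\frac z{4\gamma}\simeq\frac{16}{e^4\gamma}\,e^{-2\gamma/\delta}.
\]
Integration gives the second line of Eq.~(\ref{order}) and completes the proof of part (ii).

\section{Single-particle scaling}
\label{secS}

Let $m>2$ and $A>\bar A$, and put $X=[N(A-\bar A)]^{1/m}$. We must show that $-\ln\mathcal P(A)\simeq\beta NX^2/2$. We order the particles, so that $\bm x$ lies in the convex set $\Omega=\{x_1<\dots<x_N\}$, and write $\bm x=\bm x^*+\bm u$ with $\bm x^*$ from (b). Splitting a configuration into a typical part and a displacement is the idea that Augeri \cite[Sec.~2]{Augeri}, following Borell and Ledoux, applied to Gaussian matrix entries. We replace the Gaussian isoperimetric inequality used there by the well-known convexity of $E$ on $\Omega$ (see, \textit{e.g.}, Ref.~\cite{CL}) and a contraction argument that is standard for log-concave densities (see, \textit{e.g.}, Ref.~\cite{KM}).

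Let $H(\bm x)=\beta[E(\bm x)-E(\bm x^*)]$. The interaction term in Eq.~(\ref{E}) is convex on $\Omega$, and $\nabla E(\bm x^*)=0$. Therefore
\[
H(\bm x^*+\bm u)\ge\frac{\beta N}2\|\bm u\|^2,\qquad H(\bm x^*+\bm u/N)\le\frac1N H(\bm x^*+\bm u).
\]
The second inequality and the substitution $\bm u\to\bm u/N$ give $\int_\Omega e^{-H/N}\le N^N\int_\Omega e^{-H}$. In other words, the mean of $e^{(1-1/N)H}$ is at most $N^N$. The first inequality and Markov's inequality then yield
\begin{equation}\label{tail}
\mathbb P(\|\bm u\|\ge t)\le N^Ne^{-\beta(N-1)t^2/2},\qquad t>0 .
\end{equation}
The factor $N^N$ is harmless, because $N\ln N=o(NX^2)$.

Next we express $A_N$ through $\bm u$. For every $\epsilon>0$ there is a $C_\epsilon$ such that
\[
\big|\,|v+u|^m-|v|^m-|u|^m\big|\le\epsilon|u|^m+C_\epsilon|u|\qquad\text{for }|v|\le2,\ u\in\mathbb R .
\]
Indeed, the left-hand side is $o(|u|^m)$ for large $u$ and $O(|u|)$ for bounded $u$. If $\|\bm u\|\le2X$, then $\sum_i|u_i|\le2X\sqrt N=o(N)$ and $\sum_i|u_i|^m\le\|\bm u\|^m=O(N)$; both estimates use $m>2$. Since $A_N(\bm x^*)\to\bar A$ by (b), we obtain
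\begin{equation}\label{decouple}
A_N=\bar A+\frac1N\sum_i|u_i|^m+o(1)\qquad\text{uniformly for }\|\bm u\|\le2X .
\end{equation}

\emph{Upper bound.} By Eq.~(\ref{decouple}) and $\sum_i|u_i|^m\le\|\bm u\|^m$, the inequality $A_N\ge A-N^{-2}$ forces $\|\bm u\|\ge[1-o(1)]X$. Equations~(\ref{up}) and (\ref{tail}) give $\mathcal P(A)\le e^{-[1-o(1)]\beta NX^2/2}$.

\emph{Lower bound.} By Eq.~(\ref{tail}), the set $S=\{\bm x\in\Omega:\|\bm u\|\le\ln N\}$ has probability at least $1/2$ for large $N$. On $S$ the coordinate $x_N$ is confined to an interval of length $2\ln N$ around $x_N^*$, and by Eq.~(\ref{decouple}) the other particles contribute $\bar A+o(1)$ to $A_N$. Move the last particle to a position $Y>0$ for which $A\le A_N\le A+N^{-2}$. Uniformly on $S$, these positions satisfy $Y\simeq X$ and fill an interval of length $\simeq(mNX^{m-1})^{-1}$, which exceeds $N^{-2}$. The move increases the distance from this particle to every other one, so $E$ grows by at most $NY^2/2$. Integrating over $\bm x\in S$ and over $Y$, we find
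\begin{equation}\label{pull}
2\ln N\;\mathbb P(A\le A_N\le A+N^{-2})\ge\frac1{2N^2}\,e^{-[1+o(1)]\beta NX^2/2}.
\end{equation}
Equation~(\ref{low}) with $\epsilon=N^{-2}$ completes the proof of Eq.~(\ref{single}).

\emph{The conditioned spectrum.} Let $\mathcal C$ be the cone over the configurations with $A_N=A$ and $\|\bm u\|\ge(1+2\epsilon)X$. Their dilations counted in Eq.~(\ref{up}) have $\|\bm u\|\ge(1+\epsilon)X$ for large $N$. Equations~(\ref{tail}) and (\ref{single}) then give $\mathcal P_{\mathcal C}(A)/\mathcal P(A)\to0$. Given $A_N=A$, we thus have $\|\bm u\|\le[1+o(1)]X$ with probability tending to one. On this event $\|\bm u\|=o(\sqrt N)$, so $\hat\rho_N\to\rho_W$. Also, Eq.~(\ref{decouple}) gives
\[
X^m\simeq\sum_i|u_i|^m\le\|\bm u\|^2\,\max_i|u_i|^{m-2}.
\]
Hence $\max_i|u_i|\simeq X$, and so $\max_i|x_i|\simeq X$: one eigenvalue carries the whole excess $A-\bar A$.

By Eq.~(\ref{single}), the rate function on the scale $\beta N^2$ vanishes for $A>\bar A$. At $\bar A$ its left derivatives are $\Psi_1'=0$ and $\Psi_1''=2/(m\gamma^2)$, by Eq.~(\ref{second}). This completes the proof of part (iii).

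\section{Summary and discussion}
\label{secD}

We have derived the phase diagram of Ref.~\cite{VMS} from one resolvent formula, Eq.~(\ref{G}), and one tail bound, Eq.~(\ref{tail}). The phase boundaries, the gapless rate function (where $B=2c$) and the evaporation law agree with that work. So does the limit $m\to\infty$ at fixed $B<2$. There Eqs.~(\ref{A}) and (\ref{Psi}) give $A^{2/m}\to B$ and $\Psi\to(4c-3-c^2)/8-\frac14\ln c$, which behaves as $(2-B)^3/96$ near $B=2$. In the gapped region the same two equations give the rate function in closed parametric form for every $0<m<2$.

For $m=1$, Ref.~\cite{VMS} fitted $\Psi-\Psi_1$ by a constant times $e^{-1.89/\delta}$. Equation~(\ref{order}) confirms the essential singularity, with the exact coefficient $4\sqrt2/\pi=1.80\ldots$ and a prefactor proportional to $\delta^2$.

For $m\ne1$ the order differs from the prediction $1+1/|m-1|$. It equals $2/(1-m)$ for $0<m<1$ and $2m/(m-1)$ for $1<m<2$. At $m=1/2$ and $m=3/2$, for instance, it is $4$ and $6$, whereas the prediction is $3$ in both cases. The discrepancy can be traced to one step. In Ref.~\cite{VMS} the negative part of the continued gapless density is estimated to have mass $|\delta M|\sim\delta^{1/(1-m)}$ for $m<1$ and $|\delta M|\sim\delta^{m/(m-1)}$ for $m>1$. It is then assumed that opening the gap at fixed $\Lambda$ changes $A$ and $\Psi$ by relative amounts of this order. Equation~(\ref{dA}) shows that the change in $A$ is smaller, of order $\delta^{(m+1)/|m-1|}$. In both ranges our result reads $\Psi-\Psi_1\propto(\delta M)^2$, as one would expect for a perturbation of a stationary point of the energy.

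All our statements concern the leading exponential order at fixed $A$. We have not treated pre-exponential factors, or the crossover between the collective and single-particle mechanisms when $A-\bar A$ tends to zero with $N$.

\begin{thebibliography}{99}

\bibitem{Forrester} P. J. Forrester, \textit{Log-Gases and Random Matrices} (Princeton University Press, Princeton, 2010).

\bibitem{VMS} A. Valov, B. Meerson, and P. V. Sasorov, Large deviations and phase transitions in spectral linear statistics of Gaussian random matrices, J. Phys. A \textbf{57}, 065001 (2024); arXiv:2311.05384.

\bibitem{AV} G. Akemann and G. Vernizzi, New critical matrix models and generalized universality, Nucl. Phys. B \textbf{631}, 471 (2002); arXiv:hep-th/0201165.

\bibitem{LS} P. Le Doussal and G. Schehr, Cumulants and large deviations for the linear statistics of the one-dimensional trapped Riesz gas, arXiv:2408.04437.

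\bibitem{Augeri} F. Augeri, On the large deviations of traces of random matrices, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{54}, 2239 (2018); arXiv:1605.03894.

\bibitem{ST} E. B. Saff and V. Totik, \textit{Logarithmic Potentials with External Fields} (Springer, Berlin, 1997).

\bibitem{BG} G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, Probab. Theory Relat. Fields \textbf{108}, 517 (1997).

\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni, \textit{An Introduction to Random Matrices} (Cambridge University Press, Cambridge, 2010).

\bibitem{Szego} G. Szeg\H{o}, \textit{Orthogonal Polynomials}, 4th ed. (American Mathematical Society, Providence, 1975).

\bibitem{Gawronski} W. Gawronski, On the asymptotic distribution of the zeros of Hermite, Laguerre, and Jonqui\`ere polynomials, J. Approx. Theory \textbf{50}, 214 (1987).

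\bibitem{Tricomi} F. G. Tricomi, \textit{Integral Equations} (Interscience, New York, 1957).

\bibitem{AS} M. Abramowitz and I. A. Stegun, \textit{Handbook of Mathematical Functions} (Dover, New York, 1972).

\bibitem{CL} D. Chafa\"{\i} and J. Lehec, On Poincar\'e and logarithmic Sobolev inequalities for a class of singular Gibbs measures, in \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics Vol. 2256 (Springer, Cham, 2020).

\bibitem{KM} B. Klartag and V. D. Milman, Geometry of log-concave functions and measures, Geom. Dedicata \textbf{112}, 169 (2005).

\end{thebibliography}

\end{document}
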